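# On the Exact Calibration–Refinement Trade-off over Wasserstein Ambiguity Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-distribution learning (MDL), the minimax predictor is calibrated for the distribution of maximum generalized entropy, but it need not be calibrated for the others. We ask how much refinement a predictor must give up to be nearly calibrated for all of them, and answer this for small Wasserstein balls around a smooth distribution. Let Γ be the amount by which the maximum generalized entropy exceeds the entropy at the center. A predictor whose worst-case refinement is within δ of optimal has worst-case calibration error of order at least Γ²/δ, and this order is attained. For binary models such as logistic regression, the optimum is asymptotically Γ²/(12δ), with the same constant for every smooth strongly proper loss we consider. Uniform dithering attains it. Deterministic predictors follow a different and much worse law, (Γ/δ)⁴. In particular, the worst-case calibration error of the minimax predictor does not vanish as the ball shrinks.

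## 1 Introduction

MDL asks for one predictor that serves every member of a set of distributions. Following Grünwald & Dawid (2004), Verma, Fischer & Nalisnick (2024) identify the minimax predictor as the Bayes predictor of the member with maximum generalized entropy. They bound its calibration error on the other members by an entropy difference, and argue that calibration must be traded against refinement. They also note that their analysis gives no informative lower bound on calibration error.

That analysis concerns one predictor. A designer is free to choose another, for instance by coarsening or randomizing forecasts until they mean nearly the same thing under every distribution. *How much worst-case calibration does a given sacrifice of refinement buy?* We determine this rate for Wasserstein ambiguity sets, a standard choice in distributionally robust optimization (DRO).

**Summary of Results**

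1. Proposition 4.1 determines the order of the trade-off for any finite label set, and its constant, 1/12, for a class of binary models. The lower bound holds for every predictor, including randomized ones designed with full knowledge of the ambiguity set.
2. Corollary 4.4 shows that minimax predictors stay miscalibrated however small the radius is.
3. Proposition 4.5 gives the trade-off for deterministic predictors.
4. Section 6 draws the consequences for the choice of predictor and of ambiguity set.

## 2 Background

**Notation** Features $x$ lie in $\mathbb R^n$ and labels $y$ in a finite set $\mathcal Y$. We write $\Delta$ for the simplex over $\mathcal Y$, $\Delta^\circ$ for its interior, $e_y$ for its vertices, and $V=\{u\in\mathbb R^{\mathcal Y}:\sum_yu_y=0\}$. A *predictor* $h$ draws a forecast $v\in\Delta$ from a distribution that depends on $x$. It is *deterministic* if $v=h(x)$.

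The nominal distribution $P$ has joint density $p_y(x)$, marginal density $p=\sum_yp_y$, and Bayes predictor $\eta=(p_y/p)_y$. Expectations without a subscript are under $P$. Constants in asymptotic notation may depend on $P$ and on the loss, and $a\ll b$ means $a/b\to0$.

### 2.1 Calibration and Refinement

A proper loss $\ell\ge0$ has generalized entropy $H(q)=\sum_yq_y\ell(y,q)$ and divergence $d(q,v)=\sum_yq_y\ell(y,v)-H(q)$. The risk of $h$ under a distribution $Q$ is the sum of its calibration error and its refinement error (Bröcker, 2009):

$$\mathrm{Cal}_Q(h)=\mathbb E_Q\,d\big(Q(\cdot|v),v\big),\qquad \mathrm{Ref}_Q(h)=\mathbb E_Q\,H\big(Q(\cdot|v)\big).$$

By concavity, $\mathrm{Ref}_Q(h)\ge\mathcal H(Q):=\mathbb E_QH(Q(\cdot|x))$.

Our lower bounds use pairs of opposite perturbations. Suppose $Q^+$ and $Q^-$ average to $P$ and have the same $x$-marginal. Then $Q^\pm(\cdot|v)=\bar r\pm D(v)$ with $\bar r=\mathbb E[\eta|v]$, and

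$$\max_\pm\mathrm{Cal}_{Q^\pm}(h)\ \ge\ \mathbb E\big[H(\bar r)-\tfrac12H(\bar r+D)-\tfrac12H(\bar r-D)\big].\tag{1}$$

Indeed, the average of $d(\bar r\pm D,v)$ equals the bracket plus $d(\bar r,v)\ge 0$.

### 2.2 Assumptions

We assume the following throughout.

**(A1)** $H$ is continuous on $\Delta$ and $C^3$ on $\Delta^\circ$. Let $\Omega_q=-D^2H(q)$, a bilinear form on $V$, and write $\Omega_q(u)=\Omega_q(u,u)$ and $\chi_q(u)=\sum_yu_y^2/q_y$. There are $\lambda,\Lambda>0$ with $\lambda|u|^2\le\Omega_q(u)\le\Lambda\chi_q(u)$.

**(A2)** Each $p_y$ is positive and $\eta$ is not constant. The functions $\log p_y(x)$ and $L_y(x):=\ell(y,\eta(x))$ are $C^2$, with Hessians of operator norm at most $M$.

Integrating (A1) gives $\frac\lambda2|q-v|^2\le d(q,v)\le\Lambda\,\mathrm{KL}(q\|v)$ for $v\in\Delta^\circ$. The Brier score satisfies (A1), and so does the log-loss, with $\Lambda=1$.

**Definition 2.1** *(Homogeneity).* $P$ is *homogeneous* if the matrix $(\nabla\eta_y\cdot\nabla\eta_{y'})_{y,y'}$ equals $G(\eta(x))$ for some Borel function $G$.

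Logistic and softmax regression models are homogeneous for every feature density. So are Gaussian classes with a common covariance, and binary single-index models with a strictly monotone link. We use homogeneity only for the constant in the lower bound.

## 3 MDL over a Wasserstein Ball

**Setting and Goal** The ambiguity set $\mathcal Q_\epsilon$ consists of the laws of $(x',y)$, over all couplings with $(x,y)\sim P$ and $\mathbb E|x'-x|^2\le\epsilon^2$. Put

$$H^*=\sup_{Q\in\mathcal Q_\epsilon}\mathcal H(Q),\qquad\Gamma=H^*-\mathcal H(P).$$

The value $H^*$ is the lower bound on worst-case risk in Verma et al. (2024, Proposition 3.2). It also bounds the worst-case refinement from below.

**Definition 3.1** *(Calibration–refinement frontier).* Let

$$C(h)=\sup_{Q\in\mathcal Q_\epsilon}\mathrm{Cal}_Q(h),\qquad R(h)=\sup_{Q\in\mathcal Q_\epsilon}\mathrm{Ref}_Q(h)-H^*,$$

and let $F(\epsilon,\delta)=\inf\{C(h):R(h)\le\delta\}$.

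The first-order behavior of $\Gamma$ is of the kind familiar from sensitivity analysis in DRO (Bartl et al., 2021). We need a version with a second-order remainder.

**Lemma 3.2** *(Entropy gap).* Let $I=\mathbb E|\nabla L_y(x)|^2$. Then $0<I<\infty$, and

$$\Gamma=\epsilon\sqrt I+O(\epsilon^2),\qquad\sup_{Q\in\mathcal Q_\epsilon}\mathbb E_QL_y(x)\le H^*+O(\epsilon^2).\tag{2}$$

Some $Q^\circ\in\mathcal Q_\epsilon$ has $\mathcal H(Q^\circ)\ge H^*-O(\epsilon^2)$ and positive densities that equal $(1+O(\epsilon))p_y$ uniformly on compact sets.

*Proof.* As $L_y\ge0$, we have $|\nabla L_y|^2\le2ML_y$, so $I<\infty$. Differentiating $L_y=H(\eta)+DH(\eta)[e_y-\eta]$ gives

$$\partial_kL_y=-\Omega_\eta(e_y-\eta,\partial_k\eta),\tag{3}$$

so $I>0$. Integrating the inequality $p_y(x+a)\ge p_y(x)\exp(a\cdot\nabla\log p_y(x)-M|a|^2/2)$ over $x$ shows that the score $\nabla\log p_y(x)$ is sub-Gaussian under $P$.

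By Taylor's theorem and Cauchy–Schwarz, every $Q\in\mathcal Q_\epsilon$ satisfies
$$\mathcal H(Q)\le\mathbb E_QL_y\le\mathcal H(P)+\epsilon\sqrt I+M\epsilon^2/2.$$

For small $\epsilon$, the map $\Psi_y(x)=x+\epsilon\nabla L_y(x)/\sqrt I$ is a diffeomorphism. Let $Q^\circ$ be the law of $(\Psi_y(x),y)$. Its densities have the stated form, and $\mathbb E_{Q^\circ}L_y\ge\mathcal H(P)+\epsilon\sqrt I-M\epsilon^2/2$. Moreover,

$$\mathrm{KL}(Q^\circ\|P)=\mathbb E\log\frac{p_y(x)}{p_y(\Psi_y(x))\det\nabla\Psi_y(x)}=-\frac{\epsilon}{\sqrt I}\sum_y\int\operatorname{div}(p_y\nabla L_y)+O(\epsilon^2).$$

Each integral vanishes, because the field and its divergence are integrable. Hence $\mathbb E_{Q^\circ}L_y-\mathcal H(Q^\circ)=\mathbb E_{Q^\circ}d(Q^\circ(\cdot|x),\eta)=O(\epsilon^2)$, and all the claims follow. ∎

> **Takeaway 1:** The nominal Bayes predictor is within $O(\epsilon^2)$ of the minimax risk. As far as risk is concerned, a small Wasserstein ball calls for almost no change of predictor.

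## 4 Calibration over a Wasserstein Ball

**Proposition 4.1** *(The trade-off).* Let $\epsilon\to0$ and $\epsilon^2\ll\delta\ll1$.

- **(a)** For every $P$, $F(\epsilon,\delta)\asymp\Gamma^2/\delta$.
- **(b)** If $P$ is homogeneous, $F(\epsilon,\delta)\ge(1-o(1))\,\Gamma^2/(12\delta)$.
- **(c)** If $|\mathcal Y|=2$ and $\delta\gg\epsilon^{4/3}$, $F(\epsilon,\delta)\le(1+o(1))\,\Gamma^2/(12\delta)$.
- **(d)** For the log-loss and any $\mathcal Y$, $F(\epsilon,\delta)\le(1+o(1))\,\Gamma^2/(4\delta)$.

Thus, for homogeneous binary models and $\epsilon^{4/3}\ll\delta\ll1$, the frontier is the hyperbola

$$\text{calibration error}\times\text{excess refinement}\ \sim\ \frac{(\text{entropy gap})^2}{12}.$$

The upper bounds are proved in Appendix A, and the lower bounds here. A refined forecast must locate $\eta(x)$ to within about $\sqrt\delta$. It therefore detects a ripple of that wavelength in the label probabilities. Such a ripple is cheap to create, because mass moves only over short distances.

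Fix predictors $h=h_\epsilon$ with $R(h)\le\delta$. Let $r=Q^\circ(\cdot|v)$, which is a function of $v$, and let $z=(\eta-r)\mathbf 1\{|\eta-r|\le\delta^{1/4}\}$.

**Lemma 4.2** *(Refinement forces accuracy).* We have $P(z\ne\eta-r)\to0$. For every compact $K\subset\mathbb R^n$,
$$\mathbb E[\mathbf 1_K\,\Omega_\eta(z)]\le(2+o(1))\delta.$$
For every bounded Borel $f$, $\mathbb E[f(\eta)|v]-f(\eta)\to0$ in $L^2$.

*Proof.* Write $\eta^\circ=Q^\circ(\cdot|x)$. By Lemma 3.2,
$$\mathbb E_{Q^\circ}d(\eta^\circ,r)=\mathrm{Ref}_{Q^\circ}(h)-\mathcal H(Q^\circ)\le(1+o(1))\delta.$$
On $\{x\in K\}$, the density ratio of $(x,v)$ under $Q^\circ$ and $P$ tends uniformly to 1, and $\eta^\circ-\eta=O(\epsilon)=o(\sqrt\delta)$. So $\mathbb E[\mathbf 1_K|\eta-r|^2]=O(\delta)$. Since $K$ is arbitrary, Markov's inequality gives the first claim.

When $x\in K$ and $|\eta-r|\le\delta^{1/4}$, we have $d(\eta^\circ,r)=(\frac12+o(1))\Omega_\eta(\eta^\circ-r)$. Minkowski's inequality gives the second claim. For the third, approximate $f(\eta)$ in $L^2$ by $\tilde f(\eta)$ with $\tilde f$ continuous on $\Delta$, and note that $\tilde f(r)-\tilde f(\eta)\to0$ in $L^2$. ∎

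We use the following consequence of the formula of Benamou & Brenier (2000); see also Peyre (2018). If $J$ is a compactly supported Lipschitz vector field and $|\operatorname{div}J|\le\vartheta f$ with $\vartheta<1$, then the density $f$ can be transported to $f+\operatorname{div}J$ at quadratic cost at most

$$(1-\vartheta)^{-1}\int|J|^2/f.\tag{4}$$

**Lemma 4.3** *(Ripples).* Fix a bounded Borel set $B\subset\mathbb R^n$ with $P(B)>0$, a nonzero $u\in V$, and $\xi\in\mathbb R^{\mathcal Y}$. Put $t=\xi\cdot\eta$ and $\beta=P(x\in B|v)$, and

$$g=\inf_B|\nabla t|^2,\qquad\kappa=\frac{\inf_B\Omega_\eta(u)}{\sup_B\chi_\eta(u)},\qquad m=\liminf_{\epsilon\to0}\mathbb E\beta^2\ \ge P(B)^2.$$

If $\nu\asymp\delta$ and $\nu\ge\mathbb E[\mathbf 1_B(\xi\cdot z)^2]$, then

$$C(h)\,\nu\ \ge\ (1-o(1))\,\frac{\epsilon^2\kappa g\,m^2}{6P(B)}.$$

*Proof.* We may assume $g>0$.

*Step 1: two waves.* Let $S$ be the square wave of period 4 that equals $1$ on $(-1,1)$ and $-1$ on $(1,3)$. Let $T(s)=\int_0^sS$ be the triangle wave. Write $\langle\cdot\rangle$ for the average over a phase $\theta\in[0,4]$. Then $\langle T(\theta)^2\rangle=1/3$, and

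$$c(s):=\langle S(\theta+s)\,T(\theta+1)\rangle\ \ge\ \tfrac12(1-s^2)\qquad\text{for all }s.\tag{5}$$

Indeed, $c(0)=1/2$, and $c'(s)=-\langle S(\theta+s)S(\theta+1)\rangle$ is 1-Lipschitz and vanishes at 0.

*Step 2: the perturbation.* Fix a small $\gamma>0$ and write $\bar\chi=\sup_B\chi_\eta(u)$. Mollify the field $\mathbf 1_B\,p\,\nabla t/|\nabla t|^2$ to obtain a smooth field $b$, compactly supported in $\{\nabla t\ne0\}$, such that $a=b\cdot\nabla t/p$ satisfies

$$\|a-\mathbf 1_B\|_{L^2(P)}\le\gamma,\qquad\int|b|^2\sum_y\frac{u_y^2}{p_y}\le(1+\gamma)\frac{P(B)\bar\chi}{g}.$$

Choose the scale $w$ and the amplitude $\alpha$ by

$$w^2=\frac{3\nu}m,\qquad\alpha^2=(1-\gamma)\frac{3\epsilon^2g}{w^2P(B)\bar\chi}.$$

Both tend to zero. Let $Q^\pm_\theta$ have densities $p_y\pm\operatorname{div}J_y$, where $J_y=\alpha w\,u_y\,T(t/w+\theta)\,b$. Since $\sum_yu_y=0$, the $x$-marginal is unchanged. The label probabilities become

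$$\eta\pm\alpha u\,\big(a\,S(t/w+\theta)+O(w)\big).$$

As $\nabla t\neq0$ on the support of $b$, the Riemann–Lebesgue lemma lets us replace $T^2$ by $1/3+o(1)$ in (4), uniformly in $\theta$. The total cost is then at most $(1-\gamma^2+o(1))\epsilon^2$. So $Q^\pm_\theta\in\mathcal Q_\epsilon$ for small $\epsilon$.

*Step 3: its effect on calibration.* Let $D_\theta=\mathbb E[\mathbf 1_BS(t/w+\theta)|v]$, so that $|D_\theta|\le\beta\le1$. Then $Q_\theta^\pm(\cdot|v)=\bar r\pm\alpha u\tilde D_\theta$, where $\tilde D_\theta$ is bounded and $\|\tilde D_\theta-D_\theta\|_2\le\gamma+o(1)$.

By Lemma 4.2, there is $\tau\to0$ with $P(|\bar r-\eta|>\tau)\to0$. Let $A$ be the event that $\bar r$ is within $\tau$ of $\eta(B)$. The bracket in (1) is nonnegative, and on $A$ it is at least $\frac12\alpha^2\tilde D_\theta^2(\inf_B\Omega_\eta(u)-o(1))$. Also $\mathbb E[D_\theta^2\mathbf 1_{A^c}]\le P(x\in B,A^c)\to0$. Hence, uniformly in $\theta$,

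$$C(h)\ \ge\ \tfrac12\alpha^2\inf_B\Omega_\eta(u)\,\big(\mathbb ED_\theta^2-2\gamma-o(1)\big).\tag{6}$$

*Step 4: averaging over the phase.* Apply $D^2\ge2DW-W^2$ with $W=\beta\,T(\xi\cdot r/w+\theta+1)$, which is a function of $v$. This gives

$$\langle\mathbb ED_\theta^2\rangle\ \ge\ 2\,\mathbb E\big[\beta\,\mathbf 1_B\,c\big(\xi\cdot(\eta-r)/w\big)\big]-\tfrac13\mathbb E\beta^2.$$

Since $c$ is bounded, replacing $\eta-r$ by $z$ costs $o(1)$. By (5), the right side is then at least

$$\tfrac23\mathbb E\beta^2-\nu/w^2-o(1)\ \ge\ m/3-o(1).$$

Substitute this into the average of (6) over $\theta$, and let $\gamma\to0$. ∎

*Proof of the lower bounds in Proposition 4.1.* For (a), take $\xi=e_y$ and a ball $B$ on which $|\nabla\eta_y|$ is bounded away from zero. By Lemma 4.2 we may take $\nu$ to be a constant multiple of $\delta$. Lemma 4.3 and (2) give the bound.

For (b), let $\kappa(q)=\max_{0\neq u\in V}\Omega_q(u)/\chi_q(u)$. We first show that

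$$I\ \le\ I':=\mathbb E\Big[\kappa(\eta)\sum_k\Omega_\eta(\partial_k\eta)\Big].\tag{7}$$

Given $a\in V$, let $u_y=q_y\Omega_q(e_y-q,a)$ and $N=\sum_yq_y\Omega_q(e_y-q,a)^2$. Then $u\in V$ and $\chi_q(u)=\Omega_q(u,a)=N$. By Cauchy–Schwarz, $N^2\le\kappa(q)N\,\Omega_q(a)$. With (3), this proves (7).

Now fix $\gamma>0$. Take finitely many disjoint Borel sets $U_i$, relatively compact in $\Delta^\circ$, with $P(\eta\in U_i)>0$. On each, choose $u_i$ to maximize $\Omega_q/\chi_q$ at one point. If the sets are small, we can also choose finitely many vectors $\xi_{ij}$ with

$$(1-\gamma)\Omega_q(a)\le\sum_j(\xi_{ij}\cdot a)^2\le\Omega_q(a)\qquad(q\in U_i,\ a\in V).$$

Put $\kappa_i=\inf_{U_i}\Omega_q(u_i)/\sup_{U_i}\chi_q(u_i)$ and $g_{ij}=\inf_{U_i}\xi_{ij}^\top G(q)\xi_{ij}$. Homogeneity gives $\xi^\top G(\eta)\xi=\sum_k(\xi\cdot\partial_k\eta)^2$. So if the sets cover enough of the law of $\eta$, and $(q,G(q))$ varies little enough on each, then

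$$\sum_{i,j}P(\eta\in U_i)\,\kappa_i\,g_{ij}\ \ge\ (1-2\gamma)I.$$

For a large ball $K$ and $\gamma'>0$, apply Lemma 4.3 to $B_i=K\cap\eta^{-1}(U_i)$, $u_i$ and $\xi_{ij}$, with $\nu_{ij}=\mathbb E[\mathbf 1_{B_i}(\xi_{ij}\cdot z)^2]+\gamma'\delta$. Lemma 4.2 gives

$$\sum_{i,j}\nu_{ij}\le(2+O(\gamma')+o(1))\,\delta,\qquad\sqrt{m_i}\ge\sqrt{P(\eta\in U_i)}-\sqrt{P(K^c)}.$$

Sum the conclusions of Lemma 4.3 over $i$ and $j$. Then let $\epsilon\to0$, $\gamma'\to0$, $K\uparrow\mathbb R^n$ and $\gamma\to0$, in this order. We obtain $\liminf 2\delta\,C(h)/\epsilon^2\ge I/6$, which is (b) by (2). ∎

A predictor with worst-case risk $H^*$, such as the saddle-point predictor of Verma et al. (2024), has $R(h)=0$. The next statement applies to it.

**Corollary 4.4** *(Minimax predictors stay miscalibrated).* If $R(h_\epsilon)=O(\epsilon^2)$, then $\liminf_{\epsilon\to0}C(h_\epsilon)>0$.

*Proof.* Suppose $C(h_\epsilon)\to0$ along a sequence. Apply Proposition 4.1(a) with $\delta=\epsilon^2/\sqrt{C(h_\epsilon)+\epsilon}$. It shows that $C(h_\epsilon)$ is at least a constant times $\sqrt{C(h_\epsilon)+\epsilon}$, a contradiction. ∎

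The predictors that attain Proposition 4.1 are randomized. One might expect binning to do as well, but no deterministic method does.

**Proposition 4.5** *(The deterministic trade-off).* There is $c>0$ such that, for small $\epsilon$, every deterministic $h$ with $R(h)\le c$ satisfies

$$C(h)\ \ge\ c\Big(\frac{\Gamma}{\Gamma+R(h)}\Big)^4.$$

Conversely, if $\epsilon\ll\delta\le\epsilon^{4/5}$, some deterministic $h$ has $R(h)\le\delta$ and $C(h)=O((\Gamma/\delta)^4)$.

The proof is in Appendix B. When the excess refinement is of order $\Gamma$, randomized predictors reach calibration error $O(\Gamma)$, while deterministic predictors keep an error bounded away from zero.

**Guide to Practitioners** The construction for Proposition 4.1(c) adds uniform noise to the Bayes forecast and recalibrates once under $P$, with a safeguard in the tails. For logistic regression with the log-loss, the noise is, to first order, uniform noise of fixed width on the logit. Its width selects a point on the frontier. The guarantee averages over this noise, so the noise must be independent of the shift.

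> **Takeaway 2:** Over a Wasserstein ball, worst-case calibration error is inversely proportional to the refinement given up. The entropy gap sets the rate, and randomization is needed to achieve it.

## 5 Related Work

**Calibration in MDL** Verma et al. (2024, Proposition 4.1) bound the calibration error of the minimax predictor from above by an entropy difference. Our Proposition 4.1 gives a lower bound in terms of an entropy difference, for all predictors, and constructions that match it. Fröhlich & Williamson (2024) show that optimal imprecise forecasts need not be calibrated. Emde et al. (2024) develop certificates for calibration under adversarial perturbations, and observe empirically a trade-off governed by the amount of Gaussian smoothing. None of these works determines the optimal trade-off.

**Relation to Noise and Smooth Calibration** It is well known that calibration error is discontinuous (Kakade & Foster, 2008; Błasiok et al., 2023) and that added noise restores continuity (Błasiok & Nakkiran, 2024; Chidambaram et al., 2024). Gopalan et al. (2026) relate smooth calibration to the earth mover's distance.

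The closest result we know is due to Hartline, Wu & Yang (2025). They add privacy noise to a predictor at distance $\epsilon$ from calibration, obtain $O(\sqrt\epsilon)$ expected calibration error and decision loss, and show that this order is optimal for post-processing on worst-case instances. The idea of adding noise comes from this line of work. Our error measures differ, so neither result implies the other. What is new here is a lower bound at each smooth distribution and for each predictor, the frontier with its exact constant, and the deterministic law.

## 6 Consequences

**Choosing a Predictor** Suppose the two worst-case errors are given equal weight.

**Corollary 6.1** *(Total price of calibration).* For a homogeneous binary model, $\inf_h\,(C(h)+R(h))\sim\Gamma/\sqrt3$. Over deterministic predictors, the infimum is of order $\Gamma^{4/5}$.

*Proof.* Proposition 4.1(c) with $\delta=\Gamma/\sqrt{12}$ gives the upper bound. For the lower bound we may assume $R(h)\le\Gamma$. Apply Proposition 4.1(b) with $\delta=R(h)+\gamma\Gamma$, use $\delta+\Gamma^2/(12\delta)\ge\Gamma/\sqrt3$, and let $\gamma\to0$. The deterministic claim follows by balancing $\delta$ against $(\Gamma/\delta)^4$ in Proposition 4.5. ∎

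**Choosing an Ambiguity Set** Verma et al. (2024) suggest that the choice of divergence affects calibration disparity. Our results show how large the effect is. Over the ball $\{Q:\mathrm{KL}(Q\|P)\le\epsilon^2\}$, the deterministic predictor $\eta$ satisfies

$$\mathrm{Cal}_Q(\eta)+\mathrm{Ref}_Q(\eta)-\mathcal H(Q)=\mathbb E_Q\,d(Q(\cdot|x),\eta)\le\Lambda\epsilon^2.$$

So its calibration error and excess refinement are both $O(\epsilon^2)$. Over the Wasserstein ball, the same excess refinement forces a calibration error of constant order, by Corollary 4.4.

## 7 Discussion

**Conclusions** For Wasserstein ambiguity sets, the tension between calibration and refinement takes the form of an uncertainty principle. In homogeneous binary models, the loss, the dimension and the data enter its leading term only through the entropy gap.

**Limitations and Future Work** Our results are asymptotic in the radius and take $P$ to be known and smooth. We obtain the order, but not the exact constant, for inhomogeneous models, for $\epsilon^2\ll\delta=O(\epsilon^{4/3})$, and for more than two labels. In the last case the constant lies between 1/12 and 1/4 for softmax models with the log-loss. Finally, the lower bounds concern canonical calibration, and we make no claim about continuous relaxations of it.

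## References

- Bartl, D., Drapeau, S., Obłój, J., and Wiesel, J. Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proceedings of the Royal Society A*, 2021.
- Benamou, J.-D. and Brenier, Y. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numerische Mathematik*, 2000.
- Błasiok, J., Gopalan, P., Hu, L., and Nakkiran, P. A unifying theory of distance from calibration. *STOC*, 2023.
- Błasiok, J. and Nakkiran, P. Smooth ECE: Principled reliability diagrams via kernel smoothing. *ICLR*, 2024.
- Bröcker, J. Reliability, sufficiency, and the decomposition of proper scores. *Quarterly Journal of the Royal Meteorological Society*, 2009.
- Chidambaram, M., Lee, H., McSwiggen, C., and Rezchikov, S. How flawed is ECE? An analysis via logit smoothing. *ICML*, 2024.
- Emde, C., Pinto, F., Lukasiewicz, T., Torr, P., and Bibi, A. Towards certification of uncertainty calibration under adversarial attacks. arXiv:2405.13922, 2024.
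- Fröhlich, C. and Williamson, R. C. Scoring rules and calibration for imprecise probabilities. arXiv:2410.23001, 2024.
- Gopalan, P., Stavropoulos, K., Talwar, K., and Tankala, P. The importance of being smoothly calibrated. arXiv:2603.16015, 2026.
- Grünwald, P. D. and Dawid, A. P. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. *Annals of Statistics*, 2004.
- Hartline, J., Wu, Y., and Yang, Y. Smooth calibration and decision making. arXiv:2504.15582, 2025.
- Kakade, S. M. and Foster, D. P. Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences*, 2008.
- Peyre, R. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*, 2018.
- Verma, R., Fischer, V., and Nalisnick, E. On calibration in multi-distribution learning. arXiv:2412.14142, 2024.

## A Upper Bounds in Proposition 4.1

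Throughout, $\epsilon\ll w\ll1$, the triple $(x,x',y)$ is a coupling that defines some $Q\in\mathcal Q_\epsilon$, and all estimates are uniform in $Q$.

### A.1 From Signals to Forecasts

Each construction first draws a *signal* $s$ given $x$, with values in a standard Borel space and $P(\cdot|s)\in\Delta^\circ$. The forecast is $P(\cdot|s)$, perturbed so that distinct signals give distinct forecasts. Chidambaram et al. (2024) use a similar device.

To do this, partition $\Delta^\circ$ into countably many uncountable Borel cells on which every $\ell(y,\cdot)$ varies by at most $\epsilon^3$. Map the signals whose posterior lies in a cell into that cell by a Borel injection. Conditioning on the forecast is then the same as conditioning on $s$. Hence

$$\mathrm{Cal}_Q(h)\le\mathbb E_Q\,d\big(Q(\cdot|s),P(\cdot|s)\big)+\epsilon^3,\qquad\mathrm{Ref}_Q(h)\le\mathbb E_Q\,\ell(y,f(s))\tag{8}$$

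for every *decoder* $f$ from signals to $\Delta$. The term $\epsilon^3$ is negligible in all that follows.

Let $\Phi(a,b)=a\log(a/b)-a+b$. This function is nonnegative, jointly convex, and at most $(a-b)^2/b$. If $(s,y)$ has densities $\tilde q_y$ under $Q$ and $\tilde p_y$ under $P$, then (A1) and the chain rule give

$$\Big(\sum_y\tilde q_y(s)\Big)\,d\big(Q(\cdot|s),P(\cdot|s)\big)\le\Lambda\sum_y\Phi(\tilde q_y(s),\tilde p_y(s)).\tag{9}$$

### A.2 Gaussian Noise: Parts (a) and (d)

Take $s=x+wZ$ with $Z$ standard normal. By (9) and convexity,

$$\mathrm{Cal}_Q(h)\le\Lambda\,\mathbb E\,\mathrm{KL}\big(\mathcal N(x',w^2)\,\|\,\mathcal N(x,w^2)\big)+\epsilon^3\le(1+o(1))\frac{\Lambda\epsilon^2}{2w^2}.$$

Decode $s$ as $\eta(s)$, and let $\tilde L_y(x)$ be the resulting expected loss at $(x,y)$. By Taylor's theorem, $(\tilde L_y-L_y)/w^2$ is uniformly bounded and converges locally uniformly to a continuous function. Its expectations under $Q$ and $P$ therefore differ by $o(1)$. With (2) and (8), this gives

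$$R(h)\le\mathbb E\,d(\eta(x),f(s))+o(w^2).\tag{10}$$

The right side equals $\frac12w^2\big(\mathbb E\sum_k\Omega_\eta(\partial_k\eta)+o(1)\big)$. Here $\sum_k\Omega_\eta(\partial_k\eta)=\sum_{k,y}\eta_y\partial_k^2L_y\le nM$, and for the log-loss its expectation is $I$. Choosing $w$ so that the bound is just below $\delta$ proves (d) and the upper bound in (a).

### A.3 Uniform Dithering: Part (c)

Let $\mathcal Y=\{0,1\}$ and identify each forecast with the probability of label 1. With $\omega=-H''$, equation (3) gives $I=\mathbb E[\omega(\eta)^2\eta(1-\eta)|\nabla\eta|^2]$.

**The signal** Fix a small $\gamma>0$ and a large $N$. We choose finitely many smooth functions $\varphi_j\ge0$, compactly supported in $\{\nabla\eta\ne0\}$, with $\max\sum_j\varphi_j<1$. Put

$$A_j=\sup_{\operatorname{supp}\varphi_j}\omega(\eta)\eta(1-\eta)\ \cdot\sup_{\operatorname{supp}\varphi_j}|\nabla\eta|^2.$$

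By the implicit function theorem, the image of the measure $\varphi_jp$ under $\eta$ has a continuous density $f_j$. The images of $\varphi_jp_1$ and $\varphi_jp_0$ have densities $tf_j(t)$ and $(1-t)f_j(t)$. Choose smooth $\rho_j:\mathbb R\to[0,1]$, compactly supported in $\{f_j>0\}$, and put $\pi_0=1-\sum_j\varphi_j\rho_j(\eta)$.

The function $\omega(\eta)|\nabla\eta|^2$ is bounded. So we can arrange

$$\sum_jA_j\,\mathbb E[\varphi_j\,\omega(\eta)]\le I+\gamma,\qquad N^2\,\mathbb E[\pi_0\,\omega(\eta)|\nabla\eta|^2]\le\gamma.\tag{11}$$

To do so, take a fine partition of unity on a large compact subset of $\{\nabla\eta\ne0\}$ and scale it down slightly. Then take $\rho_j=1$ on most of the mass of $f_j$.

Given $x$, select $j$ with probability $\varphi_j(x)$. Draw $t$ uniformly from $[\eta(x)-w_j,\eta(x)+w_j]$, where $w_j=w\sqrt{A_j}$, and emit $(j,t)$ with probability $\rho_j(t)$. If no pair is emitted, emit $x+NwZ$. The probability $\pi(x)$ of this last event is Lipschitz and bounded away from zero, uniformly in $w$, and it tends uniformly to $\pi_0(x)$.

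Set $w^2=\delta/(I/6+2\gamma)$. The hypothesis on $\delta$ says that $\epsilon^{2/3}\ll w$.

**Refinement** Decode $(j,t)$ as $t$, and a Gaussian signal $s$ as $\eta(s)$. Both noises are symmetric, so the argument for (10) applies unchanged. The uniform noise has variance $w^2A_j/3$. By (11),

$$R(h)\le w^2\big(\tfrac16(I+\gamma)+\tfrac12\gamma+o(1)\big)\le\delta.$$

**Calibration on Gaussian signals** By (9) and convexity, these signals contribute at most

$$\Lambda\,\mathbb E\Big[\pi(x')\frac{|x'-x|^2}{2N^2w^2}+\Phi(\pi(x'),\pi(x))\Big]\le\frac{\Lambda\epsilon^2}{2N^2w^2}+O(\epsilon^2).\tag{12}$$

**Calibration on dithered signals** Fix $j$ and a label $y$, with indicator $\mathbf 1_y$. Let $k$ be the uniform density on $[-w_j,w_j]$. Apart from the common factor $\rho_j(t)$, the densities of $(j,t,y)$ are

$$\tilde p_y(t)=\mathbb E[\mathbf 1_y\varphi_j(x)k(t-\eta(x))],\qquad\tilde q_y(t)=\mathbb E[\mathbf 1_y\varphi_j(x')k(t-\eta(x'))].$$

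Put $\psi_y=\tilde q_y-\tilde p_y$ and $c_{jy}=\mathbb E[\mathbf 1_y\varphi_j(x)|x'-x|^2]$. Then $\sum_{j,y}c_{jy}\le\epsilon^2$.

Let $x''=x'$ if $|x'-x|\le\sqrt w$, and $x''=x$ otherwise. In $\tilde q_y$, replace $\varphi_j(x')$ by $\varphi_j(x)$ and $\eta(x')$ by $\eta(x'')$. The error is $k$ convolved with a measure of total variation $O(\epsilon+\epsilon^2/w)=O(\epsilon)$. It is therefore $o(1)$ uniformly and $o(\epsilon/w)$ in $L^2$. Up to this error,

$$\psi_y(t)=\frac{D(t+w_j)-D(t-w_j)}{2w_j},\qquad D=U_1-U_0,\tag{13}$$

where $U_0$ and $U_1$ are the distribution functions of $\eta(x)$ and $\eta(x'')$ under the weight $\mathbf 1_y\varphi_j(x)$. Their quantile functions differ by $O(\sqrt w)$ everywhere. Since the monotone coupling is optimal,

$$W:=\int(U_1^{-1}-U_0^{-1})^2\le\Big(\sup_{\operatorname{supp}\varphi_j}|\nabla\eta|^2+o(1)\Big)c_{jy}.$$

Let $f$ be the density of $U_0$. Up to null sets, $a$ lies between $U_0(t)$ and $U_1(t)$ exactly when $t$ lies between $U_0^{-1}(a)$ and $U_1^{-1}(a)$. We use this region in two ways.

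First, in this region $|a-U_0(t)|\le\|f\|_\infty|U_1^{-1}(a)-U_0^{-1}(a)|$. Squaring and integrating over $a$ gives $|D(t)|^3\le3\|f\|_\infty^2W$. Thus $\|D\|_\infty=O(\epsilon^{2/3})=o(w)$, and $\psi_y\to0$ uniformly.

Second, let $t$ range over a compact neighborhood $K_j$ of $\operatorname{supp}\rho_j$ on which $f>0$. By continuity, $|a-U_0(t)|\le(1+o(1))f(t)\,|U_0^{-1}(a)-t|$ in the region. Integrating $2|a-U_0(t)|/f(t)$ over it gives $\int_{K_j}D^2/f\le(1+o(1))W$. Since $\tilde p_y\to f$ uniformly, (13) yields

$$\int\rho_j\frac{\psi_y^2}{\tilde p_y}\le\frac{W}{w_j^2}+o(\epsilon^2/w^2).\tag{14}$$

Now write $\tilde p=\tilde p_0+\tilde p_1$, $\tilde q=\tilde q_0+\tilde q_1$ and $r=\tilde p_1/\tilde p$. On $\operatorname{supp}\rho_j$ we have $r\to t$ and $\tilde q/\tilde p\to1$ uniformly. The two posteriors differ by $((1-r)\psi_1-r\psi_0)/\tilde q$. Taylor's theorem and Cauchy–Schwarz give

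$$\tilde q\,d(\tilde q_1/\tilde q,\,r)\le(1+o(1))\,\frac{\omega(t)\,t(1-t)}2\sum_y\frac{\psi_y^2}{\tilde p_y}.$$

By (14) and $w_j^2=w^2A_j$, the dithered signals together contribute at most $\sum_{j,y}c_{jy}/(2w^2)+o(\epsilon^2/w^2)$. Adding (12),

$$C(h)\le\Big(1+\frac\Lambda{N^2}+o(1)\Big)\frac{\epsilon^2\,(I/6+2\gamma)}{2\delta}.$$

Since $N$ and $\gamma$ are arbitrary, (c) follows from (2). ∎

## B Proof of Proposition 4.5

### B.1 Lower Bound

Since $\eta$ is not constant and $H$ is strictly concave, $L_1-L_2$ is not constant for some two labels, which we call 1 and 2. Choose a unit vector $\mathsf e$ and a closed ball $K$ such that $\partial_{\mathsf e}(L_1-L_2)<0$ on a compact neighborhood of $K$. Let $a$ be half the minimum of $p_1$ and $p_2$ on that neighborhood.

For small $\rho>0$ and a function $|\phi|\le1$ supported in $K$, define $Q[\phi]$ as follows. Add $a(\phi(x)-\phi(x-\rho\mathsf e))$ to $p_1$, and subtract it from $p_2$. This exchanges mass of the two labels between $x$ and $x+\rho\mathsf e$. It preserves the $x$-marginal and costs at most $2a\rho^2\int|\phi|$.

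Fix a nonzero smooth $b$ supported in $K$, with $0\le b\le1$. The label probabilities of $Q[b]$ are $\eta+O(\rho)$, so

$$\mathcal H(Q[b])=\mathcal H(P)+a\!\int\! b(x)\big[(L_1-L_2)(x)-(L_1-L_2)(x+\rho\mathsf e)\big]dx-O(\rho^2)\ge\mathcal H(P)+c_1\rho$$

for some $c_1>0$ and all small $\rho$. Put

$$\rho=\frac{2(\Gamma+R(h))}{c_1},\qquad\nu=\frac{\epsilon^2}{2a\rho^2},\qquad E=\{x\in K:h(x)\ne h(x+\rho\mathsf e)\}.$$

The hypotheses make $\rho$ small enough.

We claim that $E$ has Lebesgue measure greater than $\nu$. Otherwise $Q[b\mathbf 1_E]\in\mathcal Q_\epsilon$. An exchange between points with equal forecasts does not affect the law of $(v,y)$. Therefore

$$H^*+R(h)\ge\mathrm{Ref}_{Q[b\mathbf 1_E]}(h)=\mathrm{Ref}_{Q[b]}(h)\ge\mathcal H(P)+2(\Gamma+R(h)),$$

which is impossible because $\Gamma>0$.

Partition $\Delta$ into finitely many cells, fine enough to separate $h(x)$ from $h(x+\rho\mathsf e)$ on half of $E$. Give the cells independent random signs. Some outcome $\sigma:\Delta\to\{\pm1\}$ separates the two forecasts on a quarter of $E$, and hence on a subset $E'$ of measure exactly $\nu/4$.

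Let $\phi=\sigma(h(x))\mathbf 1_{E'}$. Both $Q[\phi]$ and $Q[-\phi]$ lie in $\mathcal Q_\epsilon$. Their posteriors given $v$ are $\bar r\pm(e_1-e_2)D(v)$, where

$$\mathbb E[\sigma(v)D(v)]=a\int\phi(x)\big[\sigma(h(x))-\sigma(h(x+\rho\mathsf e))\big]dx=\frac{a\nu}2.$$

By (1) and (A1), $C(h)\ge\lambda\,\mathbb ED^2\ge\lambda\epsilon^4/(16\rho^4)$. Since $\Gamma\asymp\epsilon$, this is the claim.

### B.2 Upper Bound

Partition $\mathbb R^n$ into cubes of side $w$, where $\epsilon\ll w\ll1$. The signal is the cube containing $x$, so the predictor of Section A.1 is deterministic. Put $\zeta=(\epsilon/w)^{2/3}$.

Let $i$ index pairs of a cube and a label $y$. Let $m_i$ and $m_i'$ be the masses of the pair under $P$ and $Q$, let $x_i$ be the center of the cube, and put $A_i=c_0\exp(c_0w^2|\nabla\log p_y(x_i)|^2)$.

For a large constant $c_0\ge3$ and every $s>0$, the $p_y$-mass within distance $sw$ of the cube's boundary is at most $A_im_i\,se^{s^2}$. Indeed, that region has volume $O(w^ns(1+s)^{n-1})$. By (A2), the density on it exceeds the minimum density on the cube by a factor of at most $\exp\big(s^2/2+O(1+w^2|\nabla\log p_y(x_i)|^2)\big)$. Since the score is sub-Gaussian, $\sum_im_iA_i^k=O(1)$ for every fixed $k$.

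Let $\mu_i$ be the mass of label $y$ that enters or leaves the cube, and define $s_i$ by $\mu_i=2A_im_is_ie^{s_i^2}$. At least half of this mass travels a distance of at least $s_iw$. Each move is counted for at most two cubes, so

$$\sum_i\mu_is_i^2\le4\epsilon^2/w^2=4\zeta^3.\tag{15}$$

**Calibration** We bound the right side of (9), using $\Phi(m_i',m_i)\le2\mu_i\log(1+\mu_i/m_i)$. There are two cases.

- If $e^{s_i^2}>A_i$, then $s_i>1$ and $\log(1+\mu_i/m_i)\le5s_i^2$. By (15), these terms sum to $O(\zeta^3)$.
- Otherwise $\mu_i\le2A_i^2m_is_i$, so $\mu_i^2/m_i\le2A_i^2(\mu_is_i^2)^{2/3}(2A_i^2m_i)^{1/3}$. By Hölder's inequality and (15), these terms sum to $O(\zeta^2)$.

Hence $C(h)=O(\zeta^2)$.

**Refinement** Decode each cube as the value of $\eta$ at its center. Under $P$ the risk is $\mathcal H(P)+O(w^2)$, by (A2) and the identity $\sum_y\eta_y\nabla L_y=0$. A point that changes cube moves its center by at most $|x'-x|+\sqrt n\,w$. So under $Q$ the risk increases by at most

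$$O(\epsilon+w^2)+\sqrt n\,w\sum_i\mu_i|\nabla L_y(x_i)|,$$

where $\mu_i\le m_i$ now denotes only the outgoing mass. Define $s_i$ from it as before. Then (15) still holds, and $s_i\le1/2$, so $\mu_i\le(\mu_is_i^2)^{1/3}(2A_i^2m_i)^{2/3}$. Hölder's inequality bounds the last sum by

$$(4\zeta^3)^{1/3}\Big(\sum_i2A_i^2m_i|\nabla L_y(x_i)|^{3/2}\Big)^{2/3}=O(\zeta),$$

because $\sum_im_iA_i^8$ and $\sum_im_i|\nabla L_y(x_i)|^2$ are bounded. As $\epsilon\le w\zeta$, we obtain $R(h)=O(w\zeta+w^2)$.

Finally, take $w=c\,\delta^3/\epsilon^2$ for a small constant $c$. When $\epsilon\ll\delta\le\epsilon^{4/5}$, we have $\epsilon\ll w\ll1$, $w\zeta=c^{1/3}\delta$ and $w^2\le c^2\delta$. Thus $R(h)\le\delta$ and $C(h)=O(\zeta^2)=O((\Gamma/\delta)^4)$. ∎
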